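# Selectivity of Aggregation Graph Neural Networks: A Sharp log² Law for the Cyclic Shifts of a Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first layer of an aggregation graph neural network (Agg-GNN) with $a$ aggregations applies $a+1$ graph filters, whose frequency responses are the cyclic shifts of one polynomial. We ask how many times these responses can oscillate simultaneously. For taps of comparable magnitude, a single response can have on the order of $\sqrt a$ real zeros. We prove that the average response has only $O(\log^2 a)$ zeros and local extrema on the whole real line. This order is optimal: we construct filters with taps $\pm1$ for which all but an arbitrarily small fraction of the responses change sign on the order of $\log^2 a$ times. The exceptional fraction cannot be removed from this construction, since every nonzero real filter has a response with at most one positive zero. The proofs also show that the largest expected number of real zeros of a random polynomial with $n$ stationary $\pm1$ coefficients has order $\log^2 n$.

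## I. Introduction

A graph filter separates frequencies through the oscillations of its frequency response. Every pass band needs a local extremum, and every notch needs a zero. In most graph neural networks, each response has its own parameters. Agg-GNNs [2] are different, because each node applies a Euclidean convolution to a sequence of diffusions, and all outputs of that convolution share the same taps.

Parada-Mayorga, Wang, Gama and Ribeiro [1] showed that the stability of an Agg-GNN is governed by a family of polynomials $p_0,\dots,p_a$, obtained by shifting the taps cyclically. They observed that members of the family can behave very differently, and they discussed the selectivity lost by requiring all of them to be Lipschitz. This raises a prior question: how selective can the family be when no stability constraint is imposed?

Existing results on real zeros leave a wide gap. A polynomial with $n$ coefficients $\pm1$ has $O(\sqrt n)$ real zeros [3], and this order is attained [4]. Independent signs give about $\frac2\pi\log n$ zeros on average [5], and the average over all $n!$ permutations of fixed coefficients is $O(\log n)$ [6]. For the average over only the $n$ cyclic shifts, we know of no earlier bounds that improve on $\log n$ and $\sqrt n$. We close this gap with the following contributions.

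**(C1)** An upper bound $O(\log^2 a)$ on the average number of real critical points of $p_0,\dots,p_a$, for every filter of bounded dynamic range.

**(C2)** A construction of filters with taps $\pm1$ that attain this order in almost all channels.

**(C3)** A proof that every nonzero real filter has a channel with at most one positive zero.

These results have two consequences.

**(I1)** At fixed dynamic range, adding aggregations increases the number of bands of a typical first-layer channel at most like $\log^2 a$. Weight sharing imposes this limit without any Lipschitz condition.

**(I2)** The $O(\log n)$ bound for real zeros, valid for all exchangeable coefficients, fails for stationary signs. The correct worst-case order is $\log^2 n$.

Section II recalls the architecture. Section III states the results, compares them with earlier work, and proves them. Section IV concludes, and the Appendix proves three lemmas.

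## II. Aggregation GNNs

### A. Aggregation stage and first convolution

Let $\mathbf S$ be the shift operator of an undirected graph, let $\mathbf x$ be a graph signal, and put $n=a+1\ge2$. In the aggregation stage, node $i$ collects the sequence $[\mathbf x]_i,[\mathbf S\mathbf x]_i,\dots,[\mathbf S^a\mathbf x]_i$. It then applies a circulant matrix with real taps $h_0,\dots,h_a$, indexed modulo $n$. The taps may depend on the node, and we consider one node at a time.

**Definition 1 (Channel responses).** The frequency response of channel $m\in\mathbb Z/n\mathbb Z$ is
$$p_m(\lambda)=\sum_{k=0}^{a}h_{k-m}\lambda^k .$$

These are the cyclically shifted polynomials in the stability proofs of [1]. Output $m$ of the convolution is $[p_m(\mathbf S)\mathbf x]_i$. If $\mathbf x$ is an eigenvector with eigenvalue $\lambda$, this output equals $p_m(\lambda)[\mathbf x]_i$.

### B. Notation and conventions

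We write $Z(f;I)$ for the number of distinct zeros of $f$ in $I$, and we set $Z(f)=Z(f;\mathbb R)$ and $\|f\|_I=\max_I|f|$. The fractional part of $x$ is $\{x\}$, and $\|\nu\|$ is the total variation of a signed measure $\nu$. The letter $C$ denotes absolute constants. Stationary means strictly stationary.

## III. Selectivity of Aggregation GNNs

### A. The notion of selectivity

**Definition 2 (Selectivity index).** For a filter with nonzero taps, the dynamic range and the selectivity index are
$$\kappa=\frac{\max_k|h_k|}{\min_k|h_k|},\qquad \operatorname{sel}(h)=\frac1n\sum_{m=0}^{a}Z(p_m').$$

The index bounds the average number of peaks of $|p_m|$. Moreover, $p_m$ has at most $Z(p_m')+1$ monotone pieces. Hence, for any biases $b_m$ and any nondegenerate compact interval $\Omega$,
$$\frac1n\sum_m Z(p_m+b_m)\le\operatorname{sel}(h)+1,\qquad \frac1n\sum_m\frac{\int_\Omega|p_m'|}{\|p_m\|_\Omega}\le2\operatorname{sel}(h)+2. \tag{1}$$
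The first quantity bounds how often a ReLU unit switches as the input frequency varies. The second is an averaged and normalized version of the Lipschitz constants in [1].

### B. Selectivity theorems

**Theorem 1.** *Every filter of dynamic range at most $\kappa$ satisfies*
$$\operatorname{sel}(h)\le C\log n\,\big(\log\kappa+\log n\cdot\log\log(16\kappa)\big). \tag{2}$$
*More generally, let $(\xi_k)_{k\in\mathbb Z}$ be any stationary real sequence with $1\le|\xi_k|\le\kappa$, and let $q(z)=\sum_{k=0}^{n-1}\xi_kz^k$. Then $\mathbb E\,Z(q')$ obeys the same bound.*

*Proof.* See Section III-F1.

No mixing or spectral assumption is made. The next theorem shows that both logarithms are needed, already for $\kappa=1$.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all sufficiently large $n$, there is a filter $h\in\{-1,1\}^n$ for which at least $(1-\varepsilon)n$ of the responses $p_m$ change sign at least $c\log^2n$ times in $(0,1)$.*

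*Proof.* See Section III-F2.

**Corollary 1.** *For fixed $\kappa\ge1$, each of the following has order exactly $\log^2n$ as $n\to\infty$:*

1. *the supremum of $\operatorname{sel}(h)$ over filters of dynamic range at most $\kappa$;*
2. *the supremum of $\frac1n\sum_mZ(p_m)$ over the same filters;*
3. *the supremum of $\mathbb E\,Z\big(\sum_{k<n}\xi_kz^k\big)$ over stationary sequences with $1\le|\xi_k|\le\kappa$.*

*Proof.* Combine Theorems 1 and 2 with Rolle's inequality $Z(f)\le Z(f')+1$. For item 3, note that $\xi_k=h_{k-m}$ is stationary when $m$ is uniform modulo $n$. ∎

Theorem 2 fails for $\varepsilon=0$, even if the taps are unrestricted.

**Theorem 3.** *For every nonzero $h\in\mathbb R^n$, some response $p_m$ has at most one zero in $(0,\infty)$.*

*Proof.* See Section III-F3.

### C. Observations about the dynamic range

A $b$-bit quantizer with levels $\pm1,\pm3,\dots,\pm(2^b-1)$ gives $\kappa<2^b$. All such filters therefore satisfy
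$$\operatorname{sel}(h)=O\big(b\log n+\log(2b)\log^2n\big).$$

Some restriction on $\kappa$ is necessary. Take a polynomial $B$ of degree $\lfloor n/2\rfloor$ whose zeros are simple and positive, and pad its coefficients with zeros. At least half of the responses equal $\lambda^mB(\lambda)$. Their sign changes survive when the zero taps are replaced by sufficiently small nonzero numbers, which gives $\operatorname{sel}(h)\ge n/4-1$.

### D. Sketch of the proofs

The proofs of Theorems 1 and 2 rest on three observations.

**(O1)** There are $O(\log n)$ relevant scales for the distance $1-|\lambda|$. A response with many critical points at one scale must be very flat there.

**(O2)** Shifts at distance $\ell$ differ essentially by a block of $\ell$ taps, so they cannot both be flat beyond an accuracy of roughly $n^{-\sqrt\ell}$. Only a fraction $O(1/\ell)$ of the shifts can be flatter. Summing over dyadic $\ell$ gives $O(\log n)$ critical points per scale on average.

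**(O3)** Taps $\pm1$ can imitate a pattern that produces on the order of $\log n$ zeros at one scale. The obstacle to using all scales is that a cyclic shift cuts through some patterns, and a cut pattern hides the zeros at other scales. We place the pattern on a Cantor set and give its small pieces many vanishing moments. Most cuts then fall in a gap and leave these pieces intact.

### E. Comparison with earlier results on real zeros

Söze [6] proved the $O(\log n)$ bound for nonzero real roots under a uniformly random permutation of arbitrary real coefficients. Theorem 2 shows that the symmetric group cannot be replaced by the cyclic group there. The stationary results in [8], [9] concern particular classes of Gaussian coefficients. Theorem 1 allows arbitrary dependence, including periodic sequences with only $\log_2 n$ bits of randomness.

Several of our tools are borrowed. Jensen's formula on a geometric partition is classical in this subject, and Söze [7] combined it with comparisons of polynomials that differ in few terms. Lemma 2 below is an estimate of Borwein–Erdélyi type [3], [10], and its product of rotations appears in [11]. The rounding to $\pm1$ is first-order sigma-delta quantization, as in [12]. Theorem 3 uses a weighted form of the cycle lemma [13].

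### F. Proof of theorems

Put $\delta_j=\frac13(\frac23)^j$ and $J_j=[1-3\delta_j,\,1-2\delta_j]$ for $j\ge0$. These intervals cover $[0,1)$. The following three lemmas are proved in the Appendix.

**Lemma 1.** *Let $g\ne0$ be a polynomial of degree less than $n$, with $|g|\le M/2$ on the closed unit disc. Then*
$$Z(g;[0,1])\le11\sum_{j\ge0}\min\Big\{\log\frac{M}{\|g\|_{J_j}},\ n\delta_j\Big\}.$$

**Lemma 2.** *Let $2\le\ell\le n$ and $K\ge2$. Let $A$ be a polynomial of degree less than $\ell$, with $|A(0)|\ge1$ and $|A|\le K|A(0)|$ on the closed unit disc. For every closed interval $J\subset[0,1]$ of length at least $1/(2n)$,*
$$\|A\|_J\ge n^{-76\min\{\ell,\sqrt{\ell\log K}\}}.$$

For the third lemma, define
$$\mathcal K=\Big\{\sum_{k\ge1}\epsilon_k4^{-k}:\epsilon_k\in\{0,1\}\Big\}\subset[0,\tfrac13],\qquad \rho(x)=\operatorname{dist}(x,\mathcal K+\mathbb Z),$$
and put $\tau_t=2^{1-\sqrt t/8}$ and $\sigma_i=i+\frac12$.

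**Lemma 3.** *Let $d\ge256$ be a power of $4$. There is a finitely supported signed measure $\nu$ on $\mathcal K$, with $\|\nu\|\le2^{17d}$, such that*
$$V(x,\sigma)=\sum_y\nu(\{y\})\sum_{k\in\mathbb Z:\ y+k>x}e^{-\sigma(y+k-x)}$$
*has the following properties for every integer $i\in[d/2,\,d-2]$.*

*(a) If $\{x\}\ge\frac12$, then $(-1)^iV(x,\sigma_i)\ge2^{-4d}$.*

*(b) If $256\le t\le d$ and $\rho(x)>\tau_t$, then $|V(x,2^{\pm t}\sigma_i)|\le2^{-6d}$.*

#### 1) Proof of Theorem 1

It suffices to treat stationary sequences, since we can rescale $h$ and take $\xi_k=h_{k-m}$ with $m$ uniform.

*Step 1: reduction to $[0,1]$.* Let $\theta=z\frac{d}{dz}$. For $\alpha\in\{0,n-1\}$, put
$$q_m(z)=\sum_{k=0}^{n-1}\xi_{m+k}z^k,\qquad g_m=(\theta-\alpha)q_m.$$
Zeros of $q_0'$ in $[0,1]$ are zeros of $g_0$ with $\alpha=0$. Zeros in $[1,\infty)$ correspond to zeros in $(0,1]$ of
$$z^{n-2}q_0'(1/z)=\sum_{k=0}^{n-1}(n-1-k)\,\xi_{n-1-k}z^k.$$
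This polynomial is $-g_0$ for $\alpha=n-1$ and the reversed sequence, which is stationary. For negative zeros, use the stationary sequence $\epsilon(-1)^k\xi_k$, where $\epsilon$ is an independent uniform sign.

It is therefore enough to bound $\mathbb E\,Z(g_0;[0,1])$ for both values of $\alpha$. We use Lemma 1 with $M=2\kappa n^2$. The indices with $\delta_j<1/n$ contribute $O(1)$ in total, and $O(\log n)$ indices remain. Fix one of these, write $J=J_j$, and define the stationary sequence
$$X_m=\min\{\log(M/\|g_m\|_J),\ n\delta_j\}\in[0,n].$$

*Step 2: two nearby shifts cannot both be flat.* For $2\le\ell\le n$,
$$q_m-z^\ell q_{m+\ell}=\sum_{k=0}^{\ell-1}\xi_{m+k}z^k-\sum_{k=n}^{n+\ell-1}\xi_{m+k}z^k .$$
Apply $(\theta-\alpha)(\theta-\alpha-\ell)$ and use $\theta(z^\ell f)=z^\ell(\theta+\ell)f$. We obtain
$$(\theta-\alpha-\ell)g_m-z^\ell(\theta-\alpha+\ell)g_{m+\ell}=A(z)+z^nB(z), \tag{3}$$
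where $\|B\|_{[0,1]}\le4\kappa n^3$ and
$$A(z)=\sum_{k=0}^{\ell-1}(k-\alpha)(k-\alpha-\ell)\,\xi_{m+k}z^k .$$

If $\alpha=n-1$, the weights in $A$ are nonnegative and decreasing, and the first is at least $1$. Thus $A$ satisfies the hypotheses of Lemma 2 with $K=\kappa\ell^2$.

If $\alpha=0$, then $A(z)/z$ has $\ell-1$ coefficients of modulus at most $\kappa\ell^2/4$, and its constant term has modulus at least $\ell-1$. Thus $A(z)/z$ satisfies the same hypotheses.

Apply Lemma 2 on the right half of $J$, where $z\ge\frac16$. In both cases,
$$\|A\|_J\ge\tfrac16\,n^{-76\beta_\ell},\qquad \beta_\ell=\min\big\{\ell,\sqrt{\ell\log(\kappa\ell^2)}\big\}\ge1. \tag{4}$$

For polynomials of degree less than $n$, Markov's inequality gives $\|g'\|_J\le2n^2|J|^{-1}\|g\|_J$. Hence $\|(\theta+c)g\|_J\le3n^3\|g\|_J$ whenever $|c|\le2n$. We also have $\|g_m\|_J\le Me^{-X_m}$, and $z^n\le e^{-n\delta_j}\le e^{-X_m}$ on $J$. So (3) gives
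$$\|A\|_J\le16\kappa n^5e^{-\min\{X_m,X_{m+\ell}\}}.$$
Comparing with (4),
$$\min\{X_m,X_{m+\ell}\}\le t_\ell:=\log\kappa+90\beta_\ell\log n. \tag{5}$$

*Step 3: averaging.* The numbers $t_\ell$ increase with $\ell$. If three of $X_0,\dots,X_\ell$ exceeded $t_\ell$, the outer two would violate (5). Stationarity therefore gives
$$\mathbb P(X_0>t_\ell)\le\frac2{\ell+1},\qquad 2\le\ell\le n.$$
Let $I=\lfloor\log_2n\rfloor$. Integrating the tail and using $X_0\le n$,
$$\mathbb EX_0\le t_2+\sum_{i=1}^{I-1}2^{1-i}(t_{2^{i+1}}-t_{2^i})+2^{1-I}n\le\log\kappa+4+C\log n\sum_{i\ge1}2^{-i}\beta_{2^i}.$$
Since $2^{-i}\beta_{2^i}\le\min\{1,\,2^{-i/2}\sqrt{\log\kappa+2i}\}$, the last series is at most $C\log\log(16\kappa)$. Summing over the $O(\log n)$ scales proves (2). ∎

#### 2) Proof of Theorem 2

Choose an integer $Q\ge256$ so large that $10\sum_{l\ge1}\sqrt{\tau_{Ql}}\le\varepsilon/12$. Let $d$ be the largest power of $4$ with $2^{60d}\le n$, so that $d>\frac1{240}\log_2n$. Put
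$$\Lambda=2^Q,\qquad L=\lfloor d/Q\rfloor,\qquad W=2^{30d}.$$
Then $\Lambda^L\le2^d$ and $W/n\le2^{-30d}$. We assume that $n$ is large in terms of $\varepsilon$.

*Step 1: superposing the scales.* Take $\nu$ from Lemma 3. For $0\le j<L$, let $\omega_j$ place the mass $\nu(\{y\})$ at $(y+k)/\Lambda^j$, for all $y$ and all $k\in\mathbb Z$. The measure $\omega=\sum_j\omega_j$ is $1$-periodic, and its total variation per period is at most $2^{18d}$. Define
$$U(x,s)=\sum_{y>x}\omega(\{y\})e^{-s(y-x)}=\sum_{l=0}^{L-1}V(\Lambda^lx,\ s/\Lambda^l).$$
Call level $j$ *good for $x$* if

- (G1) $\{\Lambda^jx\}\ge\frac12$, and
- (G2) $\rho(\Lambda^lx)>\tau_{Q|j-l|}$ for all $l\ne j$ with $0\le l<L$.

For a good level and an integer $i\in[d/2,d-2]$, apply Lemma 3(a) to the term $l=j$ and Lemma 3(b) to the others. This gives
$$(-1)^iU(x,\Lambda^j\sigma_i)\ge2^{-4d}-L\,2^{-6d}\ge2^{-5d}. \tag{6}$$

*Step 2: most points have many good levels.* Let $x$ be uniform on $(0,1]$. For each $k\ge0$, the set $\mathcal K$ is covered by $2^k$ intervals of length $4^{-k}/3$. Choosing $k$ with $4^{-k-1}<\tau\le4^{-k}$ shows that $\mathbb P(\rho(x)\le\tau)\le5\sqrt\tau$ for $0<\tau\le1$.

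Each $\Lambda^lx$ is uniform modulo $1$, so (G2) fails at a given level with probability at most $\varepsilon/12$. Consequently, it fails at more than $L/6$ levels with probability at most $\varepsilon/2$.

Condition (G1) says that binary digit $Qj+1$ of $x$ equals $1$. These digits are independent. By Chebyshev's inequality, (G1) holds at fewer than $L/3$ levels with probability at most $9/L\le\varepsilon/2$.

Thus $x$ has at least $L/6$ good levels with probability at least $1-\varepsilon$.

*Step 3: passing to taps.* Define
$$\mu_k=2^{-18d}\,\omega\Big(\Big(\frac{k-W}n,\frac kn\Big]\Big).$$
This sequence is $n$-periodic, and $|\mu_k|\le1$. An atom at $y$ contributes to exactly the $W$ integers $k\in[ny,\,ny+W)$.

Let $j$ be good for $x$. Put $m=\lceil nx\rceil$ and $s=\Lambda^j\sigma_i\in[1,2^{2d}]$. Since $\Lambda^lW/n\le2^{-29d}<\min\{\frac16,\tau_d\}$ for $l<L$, conditions (G1) and (G2) exclude atoms of $\omega$ from $(x-W/n,\,x]$. Hence atoms $y>x$ contribute only to indices $k\ge m$, and the other atoms only to indices $k<m$. Therefore
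$$\sum_{k\ge m}\mu_ke^{-s(k/n-x)}=2^{12d}\sum_{y>x}\gamma_y\,\omega(\{y\})e^{-s(y-x)}, \tag{7}$$
where $0\le1-\gamma_y\le sW/n\le2^{-28d}$.

The sum on the right differs from $U(x,s)$ by at most $2^{-28d}\,2^{18d}/(1-e^{-s})\le2^{-5d-1}$. By (6), the quantity in (7) has sign $(-1)^i$ and modulus at least $2^{7d-1}$. Multiply it by $(1-e^{-s})e^{s(m/n-x)}\ge\frac12$ and use periodicity. With $z=e^{-s/n}$, we get
$$(-1)^i\sum_{k=0}^{n-1}\mu_{m+k}z^k\ge2^{7d-2}>4. \tag{8}$$

*Step 4: rounding.* Choose $h_0,\dots,h_{n-1}\in\{\pm1\}$ successively so that $\sum_{k<l}(h_k-\mu_k)\in[-1,1]$ for all $l\le n$. This is possible because $|\mu_k|\le1$. Every sum of $h_k-\mu_k$ over at most $n$ cyclically consecutive indices then has modulus at most $4$. Summation by parts gives
$$\Big|\sum_{k=0}^{n-1}(h_{m+k}-\mu_{m+k})z^k\Big|\le4,\qquad 0\le z\le1.$$
By (8), $p_{-m}(e^{-\Lambda^j\sigma_i/n})$ has sign $(-1)^i$.

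Each good level thus gives $d/2-2$ sign changes, with $s\in(\Lambda^jd/2,\,\Lambda^jd)$. These ranges are disjoint. Since $m=\lceil nx\rceil$ is uniform modulo $n$, at least $(1-\varepsilon)n$ responses have at least $\frac L6(\frac d2-2)\ge c\log^2n$ sign changes in $(0,1)$. ∎

#### 3) Proof of Theorem 3

Write $q_m=p_{-m}$. If no two taps have opposite signs, there are no positive zeros. Otherwise, replacing $h$ by $-h$ if necessary, assume $\sum_kh_k\ge0$. We claim that for some $m$ and some $z_0\in(0,1]$,
$$c_\ell:=\sum_{k<\ell}h_{m+k}z_0^k\le0\quad(1\le\ell<n),\qquad c_n=0. \tag{9}$$

If $\sum_kh_k=0$, take $z_0=1$ and let $m$ maximize the periodic sequence $\sum_{0\le k<m}h_k$.

If $\sum_kh_k>0$, the continuous function $\min_mq_m(z)$ is negative at $0$ and positive at $1$. It vanishes at some $z_0\in(0,1)$. Choose $m$ with $q_m(z_0)=0$. Then
$$(1-z_0^n)c_\ell=q_m(z_0)-z_0^\ell q_{m+\ell}(z_0)\le0,$$
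which proves (9).

Summation by parts now gives $q_m(z_0w)=(1-w)\sum_{\ell=1}^{n-1}c_\ell w^{\ell-1}$. The $c_\ell$ are nonpositive and not all zero, so $w=1$ is the only positive zero. ∎

## IV. Discussion and Conclusions

The cyclic family that governs the stability of an Agg-GNN also limits the selectivity of its first layer. At bounded dynamic range, individual channels may oscillate on the order of $\sqrt a$ times, but the best achievable average has order $\log^2a$. By (1), the upper bound also covers ReLU switches with arbitrary biases and the normalized total variation on any spectral interval.

The results concern full-length first-layer filters and do not limit what later nonlinear layers can do. The constants in Theorem 2 are far from practical, so its role is to identify the asymptotic order. We have not determined the optimal dependence on $\kappa$ in (2). The extremal sequence also depends on $n$, and we do not know whether a single stationary sequence of signs attains the order $\log^2n$ for all $n$.

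## Appendix: Auxiliary Results

We use the following consequence of the maximum principle. If $g$ has degree at most $k$ and $|g|\le M$ on the unit disc, then $|g(z)|\le M\max\{1,|z|\}^k$ for all $z$.

### A. Proof of Lemma 1

Let $x_j$ maximize $|g|$ on $J_j$, and put $\Delta_j=\log(M/|g(x_j)|)\ge\log2$. By Jensen's formula, the number of zeros in $|z-x_j|\le r$ is at most
$$\log_2\Big(\max_{|z-x_j|\le2r}|g(z)|\big/|g(x_j)|\Big).$$
For $r=\delta_j$, the larger disc lies in the unit disc. Hence $Z(g;J_j)\le\Delta_j/\log2$.

Let $i$ be the first index with $\Delta_i>n\delta_i$, which exists since $\delta_j\to0$. If $i=0$, use $Z(g;[0,1])\le n=3n\delta_0$.

Otherwise, use the preceding bound for every $j<i$. The rest of $[0,1]$ lies in the disc of radius $r=3\delta_{i-1}$ about $x_{i-1}$. On the doubled disc, $|z|\le1+4\delta_{i-1}$, so $|g|\le Me^{4n\delta_{i-1}}$. The smaller disc therefore contains at most
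$$\frac{4n\delta_{i-1}+\Delta_{i-1}}{\log2}\le\frac{5n\delta_{i-1}}{\log 2}\le11n\delta_i$$
zeros. ∎

### B. Proof of Lemma 2

Normalize $A(0)=1$ and put $u=\sqrt{\ell\log K}\ge1$. For an integer $D\le n$, let $P$ interpolate $A$ at the points $x_k=x_0+k/(2n^2)$, $0\le k<D$, where $x_0$ is the left endpoint of $J$. These points lie in $J$. Lagrange's formula gives
$$|P(w)|\le D(4n^2)^{D-1}\|A\|_J\le n^{4D}\|A\|_J\qquad(|w|\le1). \tag{10}$$
If $\ell\le18u$, take $D=\ell$ and $w=0$. Then $P=A$, and the lemma follows.

Suppose that $\ell>18u$. Put $b=\lceil\ell/u\rceil$ and $D=\lceil17u\rceil\le18u$. Both are at most $n$. Also $\log K\le u$ and $b\log K\le2u$.

The polynomial $\prod_{j=0}^{b-1}A(e^{2\pi\mathrm ij/b}z)$ equals $1$ at the origin, so it has modulus at least $1$ at some point with $|z|=x_0$. There, each factor has modulus at most $K$, and hence at least $K^{-b}$. The rotation nearest to $x_0$ is a point $w$ with
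$$|w|\le1,\qquad|w-x_0|\le\pi/b,\qquad|A(w)|\ge e^{-2u}.$$

Hermite's remainder formula reads
$$A(w)-P(w)=\frac1{2\pi\mathrm i}\oint_{|\zeta-x_0|=12/b}\frac{A(\zeta)}{\zeta-w}\prod_{k=0}^{D-1}\frac{w-x_k}{\zeta-x_k}\,d\zeta .$$
On the contour, $|A|\le Ke^{12\ell/b}\le e^{13u}$. Since $|x_k-x_0|\le1/(2b)$, each factor of the product has modulus at most $(\pi+\frac12)/11.5<e^{-1}$. Thus
$$|A(w)-P(w)|\le2e^{13u-D}\le\tfrac12e^{-2u}.$$
By (10), $\|A\|_J\ge\frac12e^{-2u}n^{-72u}\ge n^{-76u}$. ∎

### C. Proof of Lemma 3

*Construction.* Write $d=4^R$. For $0\le r<R$, let $Y_r$ consist of the points of $\mathcal K$ whose nonzero digits occur only in the positions
$$2^r(2l-1),\qquad1\le l\le2(R-r).$$
The set $Y_r$ has $d_r=d\,4^{-r}\ge4$ points and lies in $[0,\,2\cdot4^{-2^r}]$. Different values of $r$ use disjoint positions, so sums of points from distinct sets $Y_r$ stay in $\mathcal K$.

Fix $y\in Y_r$. Exactly $d_r2^{-l}$ points of $Y_r$ first differ from $y$ in position $2^r(2l-1)$. Each is at distance at least $\frac23\,4^{-2^r(2l-1)}\ge2\cdot4^{-2^{r+1}l}$ from $y$. Since $\sum_{l\ge1}l2^{-l}=2$,
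$$\prod_{y'\in Y_r\setminus\{y\}}\frac{|y-y'|}2\ge2^{-8d/2^r}. \tag{11}$$

Define measures $\nu_r$ on $Y_r$ by
$$\nu_0(\{y\})=\prod_{y'\ne y}\frac1{e^{-y}-e^{-y'}},\qquad\nu_r(\{y\})=\prod_{y'\ne y}\frac1{y'-y}\quad(r\ge1),$$
and let $\nu=\nu_0*\dots*\nu_{R-1}$. On $[0,\frac13]$ we have $|e^{-y}-e^{-y'}|\ge|y-y'|/2$. Hence (11) gives
$$\|\nu_0\|\le d\,2^{8d}\le2^{9d},\qquad\|\nu_r\|\le d_r2^{1-d_r}2^{8d/2^r}\le2^{8d/2^r}\quad(r\ge1).$$
So $\nu$, and every convolution of a subfamily of the $\nu_r$, has total variation at most $2^{17d}$.

Write $\hat\nu(\sigma)=\int e^{-\sigma y}\,d\nu(y)$. The transforms $\hat\nu_0$ and $\hat\nu_r$ are divided differences of $w\mapsto w^\sigma$ and $v\mapsto e^{\sigma v}$, respectively. By the mean value theorem for divided differences,
$$\hat\nu_0(\sigma)=\binom{\sigma}{d-1}\zeta^{\sigma-d+1},\qquad\hat\nu_r(\sigma)=\frac{\sigma^{d_r-1}}{(d_r-1)!}\,e^{-\sigma\eta_r}\quad(r\ge1), \tag{12}$$
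for some $\zeta\in(0,1]$ and $\eta_r\in[0,\max Y_r]$ that depend on $\sigma$.

*Proof of (a).* The number $\binom{\sigma_i}{d-1}$ has sign $(-1)^{d-2-i}=(-1)^i$. Using $l-\frac12\ge l/2$ for $l\ge1$, its modulus is at least
$$2^{1-d}\,\frac{(i+1)!\,(d-2-i)!}{(d-1)!}\ge4^{-d}.$$
Since $\sigma_i<d-1$, the power of $\zeta$ in (12) is at least $1$. For $r\ge1$ we have $\sigma_i\ge d_r$, so $\hat\nu_r(\sigma_i)\ge e^{-\sigma_i\eta_r}$. Because $\sum_r\eta_r\le\frac13$,
$$(-1)^i\hat\nu(\sigma_i)\ge4^{-d}e^{-d/3}\ge2^{-3d}.$$
If $\{x\}\ge\frac12$, then
$$V(x,\sigma)=\frac{e^{-\sigma(1-\{x\})}}{1-e^{-\sigma}}\,\hat\nu(\sigma).$$
At $\sigma=\sigma_i$ the fraction is at least $e^{-d/2}\ge2^{-d}$, which proves (a).

*Proof of (b).* First let $\sigma=2^t\sigma_i$. Every atom $y+k$ is at distance more than $\tau_t$ from $x$, and $2^t\tau_t\ge64$. Hence
$$|V(x,\sigma)|\le\frac{2^{17d}e^{-\sigma\tau_t}}{1-e^{-\sigma}}\le2^{17d+1}e^{-32d}\le2^{-6d}.$$

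Now let $\sigma=2^{-t}\sigma_i$, and choose $r$ with $4^r\le t/64<4^{r+1}$. Then $1\le r<R$ and $2^r>\sqrt t/16$, so $Y_r\subset[0,\tau_t]$. For every $y\in\mathcal K+\mathbb Z$, the whole set $y+Y_r$ therefore lies on the same side of $x$ as $y$.

Write $\nu=\nu'*\nu_r$, where $\nu'$ is supported in $\mathcal K$. By the last observation, $\hat\nu_r(\sigma)$ factors out of $V(x,\sigma)$, and
$$|V(x,\sigma)|\le\frac{2^{17d}\,\hat\nu_r(\sigma)}{1-e^{-\sigma}}.$$
Here $(1-e^{-\sigma})^{-1}\le1+1/\sigma\le2^d$. Since $td_r\ge64d$, (12) gives
$$\hat\nu_r(\sigma)\le2^{-t(d_r-1)}e^{\sigma_i}\le2^{-32d}e^d\le2^{-30d}.$$
Thus $|V(x,\sigma)|\le2^{-12d}\le2^{-6d}$. ∎
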